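# Near-Optimal Rate-Memory Trade-off for the $K$-User Broadcast Caching Network with Two Correlated Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two files drawn from an arbitrary two-component discrete memoryless source are delivered over an error-free broadcast link to $K\ge2$ receivers with equal caches. Let $b$ be the smaller of the two conditional entropies. For two receivers, Gray-Wyner coding is known to come within $b/2$ of the optimal peak rate. We give a lower bound and a Slepian-Wolf scheme whose rates differ by at most $0.102\,b$ for every $K$ and every cache capacity, and which coincide on explicit ranges of small and large capacities. With four receivers, they coincide at all capacities whenever one conditional entropy is at least $8/3$ times the other. Both bounds depend only on the entropies of the source, but the exact trade-off does not: we exhibit two large-alphabet sources with the same entropies whose optimal four-receiver rates differ by a constant fraction of $b$.

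## I. Introduction and Setup

Coded caching allows one transmission to serve receivers that request different files [1]. For two independent files of unit size, the optimal peak rate is known for two and three receivers [1], [2]. For $K\ge4$ receivers with cache capacity $M$, it is known when $M\le 1/K$ [3] or $M\ge 2-4/K$ [2], and, if $K=4$, when $M\ge2/3$ [2], [4]. The remaining range is open even for four receivers (see [5]).

For correlated files, the single-receiver problem is governed by the Gray-Wyner region [6]–[8]. Libraries assembled from independent shared subfiles are studied in [9]. The closest work to ours is that of Hassanzadeh, Tulino, Llorca and Erkip [10], who consider two receivers and an arbitrary pair of files. Their scheme applies Gray-Wyner coding and then caches the three descriptions. It is optimal for small and large caches and is within half of the smaller conditional entropy elsewhere. In [11] they extend the scheme to $K$ receivers and to three files.

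This paper treats two arbitrarily correlated files and any number of receivers with equal caches. We do not extract a common description. Instead, on each portion of the library, one file serves as side information for the other. Let $a\ge b$ be the two conditional entropies. The results are as follows.

- For every $K$ and $M$, the optimal peak rate is determined to within $(11/6-\sqrt3)\,b\le0.102\,b$. It is determined exactly on explicit memory ranges (Theorem 4). For independent files of equal size, these are the known ranges listed above.
- For $K=4$ and $a\ge 8b/3$, the whole trade-off is determined. The same bounds also meet for $K\le3$, which removes the gap in [10].
- For $K=4$, the trade-off is not a function of $H(X_1)$, $H(X_2)$ and $H(X_1,X_2)$. Any approximation based on these three numbers has a worst-case error of order $b$ (Theorem 5).

Sec. II states the problem, and Sec. III defines a class of schemes based on binning. Lower bounds are derived in Sec. IV. Sec. V gives the constructions and compares them with the lower bounds, and Sec. VI lists what remains open.

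## II. Network Model and Problem Formulation

We use the model of [10] with $K\ge2$ receivers. The library $(X_1^n,X_2^n)$ is i.i.d. according to a pmf $p(x_1,x_2)$ on finite alphabets, called a 2-DMS. Write $[K]=\{1,\dots,K\}$. A *cache-aided coded multicast* (CACM) scheme has three components.

- **Cache Encoder:** Before the demands are known, receiver $k$ stores a function $Z_k$ of the library, of at most $nM$ bits.
- **Multicast Encoder:** For a demand $\mathbf d\in\{1,2\}^K$, the sender broadcasts a binary string $Y_{\mathbf d}$ that is a function of the library.
- **Multicast Decoders:** Receiver $k$ estimates $X_{d_k}^n$ from $(\mathbf d,Z_k,Y_{\mathbf d})$.

**Definition 1.** A pair $(M,R)$ is *achievable* if, along a sequence of schemes with $n\to\infty$, all error probabilities vanish and every $Y_{\mathbf d}$ has expected length at most $nR+o(n)$.

**Definition 2.** The region $\mathfrak R^*$ is the closure of the set of achievable pairs, and $R^*(M)=\inf\{R:(M,R)\in\mathfrak R^*\}$.

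The region is convex by memory sharing. Put
$$J=H(X_1,X_2),\qquad a=H(X_1|X_2),\qquad b=H(X_2|X_1),$$
and label the files so that $a\ge b$. Then $J\ge 2b$. We take $0\le M\le J$. If $b=0$, then $R^*(M)=J-M$, so we assume $b>0$. The *saving* of a pair $(M,R)$ is
$$G=J-M-R .$$
For $m\ge2$, define
$$\kappa_m=\frac{2}{m(m-1)},\qquad \lambda_m=\frac{m-3}{m-1}.$$

We write $h(\cdot)$ for the limit of $H(\cdot)/n$, taken along a subsequence on which the finitely many entropies involved converge. Inside $h$, the symbol $X_j$ stands for $X_j^n$. We say that $U$ *determines* $V$ if $h(V|U)=0$. Lengths of strings are also divided by $n$, so rounding has no effect.

## III. Slepian-Wolf CACM Scheme

Call a demand *mixed* if both files are requested. A *Slepian-Wolf CACM* (SW-CACM) scheme has two steps. The first computes from the library a *cache description* $C_k$ for each receiver and a *delivery description* $D_{\mathbf d}$ for each mixed demand. The second stores and transmits bin indices of these descriptions.

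We use the Slepian-Wolf theorem [12] in its random binning form. Suppose the two components of an i.i.d. pair $(C,D)$ are binned independently at rates $r>H(C|D)$ and $r'>H(D|C)$, with $r+r'>H(C,D)$. Then both are recovered from the two indices with vanishing average error probability.

**Lemma 1.** Suppose that, for every $k$ and every mixed $\mathbf d$, the pair $(C_k,D_{\mathbf d})$ determines $X_{d_k}$ and
$$h(C_k|D_{\mathbf d})\le M,\qquad h(D_{\mathbf d}|C_k)\le R,\qquad h(C_k,D_{\mathbf d})\le M+R. \tag{1}$$
Then $(M,R)\in\mathfrak R^*$.

*Proof.* Fix $\epsilon>0$. Choose $n$ so that all the normalized entropies in the hypothesis differ from their limits by less than $\epsilon$, and take $\ell\to\infty$ independent copies of the library. Independently bin each $C_k$ at rate $M+\epsilon$, each $D_{\mathbf d}$ at rate $R+\epsilon$, and each file at rate $\epsilon$, all per source symbol.

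Receiver $k$ caches the index of $C_k$. For a mixed demand, send the indices of $D_{\mathbf d}$ and of both files. By the Slepian-Wolf theorem, receiver $k$ recovers $(C_k,D_{\mathbf d})$ and then its file.

Suppose instead that all receivers request file $j$. Receiver $k$ fixes a mixed demand with $d_k=j$ and runs the corresponding decoder on every possible message. This gives a list of at most $2^{n\ell(R+3\epsilon)}$ sequences, which contains the file with high probability. An independent bin index of the file, of rate $R+4\epsilon$, identifies it in every receiver's list.

There are finitely many pairs $(k,\mathbf d)$, so one deterministic choice of bins serves them all. Let $\epsilon\to0$. ∎

The descriptions will be built from *residuals*. A *block* of length $\delta$ is a set of $\delta n$ time indices. By the Slepian-Wolf theorem and Fano's inequality, each such block has binary strings $W_1$ and $W_2$, of lengths $\delta a$ and $\delta b$, with the following properties. The residual $W_j$ is a function of file $j$ on the block. Together with the other file on the block, it determines file $j$ there. In particular, $h(W_j)$ equals the length of $W_j$.

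## IV. Lower Bounds

We first derive a bound that holds for every source. We then strengthen it for a particular source and four receivers.

### A. Lower bound on $R^*(M)$

**Theorem 1.** For any 2-DMS and $K\ge2$, every $(M,R)\in\mathfrak R^*$ satisfies
$$G\le\min\{M,\;R,\;b/2\},\tag{2}$$
and, for $3\le m\le K$,
$$G\le \kappa_m b+\lambda_m\min\{M,R\},\tag{3}$$
$$2G\le \kappa_m(a+b)+\lambda_m(J-M).\tag{4}$$
Hence $R^*(M)\ge R^{LB}(M)$, where $R^{LB}(M)$ is the least $R$ satisfying (2)–(4).

*Proof.* It suffices to consider achievable pairs. As in [2], run the scheme on $K!$ independent libraries, once for each relabeling of the receivers, and regard the resulting tuples as $Z_k$ and $Y_{\mathbf d}$. Joint entropies are then invariant under relabeling of the receivers. We have $\mu:=h(Z_k)\le M$ and $h(Y_{\mathbf d})\le R$. By Fano's inequality, $(Z_k,Y_{\mathbf d})$ determines $X_{d_k}$.

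For a collection $\mathcal T$ of caches and codewords, define
$$f(\mathcal T)=h(X_2|X_1,\mathcal T)=J-h(X_1,\mathcal T).$$
This function is nonnegative and nonincreasing, and $f(\emptyset)=b$. The decrement $f(\mathcal T)-f(\mathcal T,V)=h(V|X_1,\mathcal T)$ cannot increase as $\mathcal T$ grows. Therefore
$$f(\mathcal T,V_1,\dots,V_r)\ge\sum_{i=1}^r f(\mathcal T,V_i)-(r-1)f(\mathcal T).\tag{5}$$
If $\{V,V'\}=\{Z_k,Y_{\mathbf d}\}$ with $d_k=2$, then $f(\mathcal T,V,V')=0$, and the same property gives
$$f(\mathcal T,V')\le f(\mathcal T)-f(\mathcal T,V).\tag{6}$$
If $d_k=1$, then
$$f(Z_k,Y_{\mathbf d})=J-h(Z_k,Y_{\mathbf d})\ge J-\mu-h(Y_{\mathbf d})\ge\gamma,\tag{7}$$
where $\gamma:=J-\mu-R\ge G$. The function $g(\mathcal T)=h(X_1|X_2,\mathcal T)$ has the same properties with the files exchanged, and $g(\emptyset)=a$.

Let $Y^{(i)}$ be the codeword sent when only receiver $i$ requests file 2. By (6) and (7),
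$$\gamma\le f(Z_1)\le b-f(Y^{(1)})\le R,\qquad \gamma\le f(Y^{(1)})\le b-f(Z_1)\le M.\tag{8}$$
This proves (2).

For $1\le i\le m$, inequalities (5)–(7) give
$$(i-1)\gamma-(i-2)f(Z_1)\le f(Z_i,Y^{(1)},\dots,Y^{(i-1)})\le f(Y^{(1)},\dots,Y^{(i-1)})-f(Y^{(1)},\dots,Y^{(i)}).$$
Sum over $i$. The right side telescopes to at most $b$, so
$$\gamma\le\kappa_m b+\lambda_m f(Z_1).\tag{9}$$
Exchanging the roles of $Z_i$ and $Y^{(i)}$ gives $\gamma\le\kappa_m b+\lambda_m f(Y^{(1)})$. Since $\lambda_m\ge0$, these two inequalities and (8) prove (3).

Finally, add (9) to its counterpart for $g$, and use $f(Z_1)+g(Z_1)\le h(X_1,X_2|Z_1)=J-\mu$. This gives $2\gamma\le\kappa_m(a+b)+\lambda_m(J-\mu)$. Since $\gamma=G+M-\mu$ and $\lambda_m\le2$, (4) follows. ∎

**Remark 1.** Inequality (2) is the bound of [10, Theorem 1]. For independent files of equal size, (4) is due to Tian [2]. Chains of inequalities like the one above appear in [2], [13], [14].

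### B. A stronger lower bound for lines and points

Let $b$ be a positive integer, and let $A_0,A_1,A_2$ be independent and uniform on $\mathrm{GF}(2^b)$. The *line-point source* is
$$X_1=(A_0,A_1),\qquad X_2=(A_2,\;A_0+A_1A_2).\tag{10}$$
Thus $X_1$ is a nonvertical line and $X_2$ is a point on it. Here $a=b$ and $J=3b$. Given either component, the other has $2^b$ possible values.

**Theorem 2.** For the line-point source and $K=4$, every $(M,R)\in\mathfrak R^*$ satisfies
$$411\,G\le110\,b+40\,M+48 .$$

The proof rests on the next lemma. It says that a message which makes the files nearly independent, while leaving many lines uncertain, must reveal many of the points.

**Lemma 2.** For the line-point source and any function $U$ of the library, there is a random set $Q\subseteq[n]$, jointly distributed with the library, such that
$$b\,\mathbb E|Q|\ge H(X_1^n|X_2^n,U)-n,\tag{11}$$
$$H(X_{2,Q}\,|\,X_1^n,U,Q)\le 2I(X_1^n;X_2^n|U),\tag{12}$$
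where $X_{2,Q}=(X_{2i})_{i\in Q}$.

*Proof.* Let $S_i=(U,X_1^{i-1})$. Using fresh randomness, draw $X_i'$ from the conditional law of $X_{1i}$ given $(X_{2i},S_i)$. Let $F_i$ indicate the event $X_i'\ne X_{1i}$, and let $Q=\{i:F_i=1\}$. Then
$$H(X_{1i}|X_2^n,S_i)\le H(X_{1i}|X_{2i},S_i)=H(X_{1i}|X_{2i},S_i,X_i')\le1+b\,\mathbb P(F_i=1).$$
Summing over $i$ gives (11).

Let $T_i=X_{2i}$ if $F_i=1$, and let $T_i$ be a blank otherwise. Then $T_i$ is a function of $(X_{2i},F_i)$. Two distinct lines meet in at most one point, so $T_i$ is also a function of $(X_{1i},X_i')$. Hence
$$H(T_i|S_i,F_i)\le I(X_{2i};X_{1i},X_i'|S_i,F_i)\le I(X_{2i};X_{1i},X_i'|S_i)\le2I(X_{1i};X_{2i}|S_i).$$
The second step holds because $F_i$ is a function of $(X_{1i},X_i')$. The third holds because $X_{1i}$ and $X_i'$ are i.i.d. given $(X_{2i},S_i)$.

The left side of (12) is at most $\sum_iH(T_i|S_i,F_i)$. By the chain rule, $\sum_iI(X_{1i};X_{2i}|S_i)\le I(X_1^n;X_2^n|U)$. This proves (12). ∎

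*Proof of Theorem 2.* We keep the symmetrized scheme and the notation of the proof of Theorem 1. Consider the six *balanced* demands, in which each file is requested twice. By symmetry, the quantities
$$f_0=f(Y_{\mathbf d}),\qquad g_0=g(Y_{\mathbf d}),\qquad \gamma_0=J-M-h(Y_{\mathbf d})\ge G$$
are the same for all six. So is
$$\eta:=\lim\tfrac1nI(X_1^n;X_2^n|Y_{\mathbf d})=\gamma_0+M-f_0-g_0 .$$
By (7), $f(Z_k,Y_{\mathbf d})\ge\gamma_0$ whenever $\mathbf d$ is balanced and $d_k=1$.

*Step 1: $f_0$ and $g_0$ are large.* Put $z_i=f(Z_1,\dots,Z_i)$. By (5) and (6),
$$f_0\ge2\gamma_0-f(Z_1,Z_2,Y_{(1,1,2,2)})\ge2\gamma_0-(z_2-z_3),$$
$$z_1-z_2\ge f(Z_1,Y_{(1,2,1,2)})\ge\gamma_0 .$$
By (8) and symmetry, $b-z_1\ge f(Y^{(4)})$. By (5) and (7),
$$z_3\ge\tfrac12f(Z_1,Z_2,Z_3,Y^{(4)})\ge\tfrac32G-f(Y^{(4)}).$$
Adding the last three inequalities gives $z_2-z_3\le b-\gamma_0-\frac32G$. Since $a=b$, the same argument applies to $g$. Thus
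$$\min\{f_0,g_0\}\ge3\gamma_0+\tfrac32G-b.\tag{13}$$

*Step 2: two balanced codewords share little.* For distinct balanced $\mathbf d$ and $\mathbf d'$, choose $k$ with $d_k=1$ and $d_k'=2$. By (6), $h(Y_{\mathbf d'}|X_1,Y_{\mathbf d})\ge f(Z_k,Y_{\mathbf d})\ge\gamma_0$. Since $h(Y_{\mathbf d'}|X_1)=b-f_0$,
$$\lim\tfrac1nI(Y_{\mathbf d};Y_{\mathbf d'}|X_1^n)\le b-f_0-\gamma_0.\tag{14}$$

*Step 3: the source forces them to overlap.* Apply Lemma 2 to each $Y_{\mathbf d}$ to obtain a set $Q_{\mathbf d}$. For a pair $\mathbf d\ne\mathbf d'$, put $E=Q_{\mathbf d}\cap Q_{\mathbf d'}$ and $\Gamma=(E,X_{2,E})$. Then
$$H(\Gamma|X_1^n)\ge nb-H(X_2^n|X_1^n,\Gamma)\ge b\,\mathbb E|E| .$$
The two sets can be described with $2n$ bits, so (12) gives
$$H(\Gamma|X_1^n,Y_{\mathbf d})\le2n+2I(X_1^n;X_2^n|Y_{\mathbf d}),$$
and likewise for $\mathbf d'$. Now use the general inequality $H(\Gamma)\le H(\Gamma|Y)+H(\Gamma|Y')+I(Y;Y')$, conditioned on $X_1^n$. With (14), it gives
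$$\tfrac bn\,\mathbb E|Q_{\mathbf d}\cap Q_{\mathbf d'}|\le b-f_0-\gamma_0+4\eta+4+o(1).\tag{15}$$

An index that lies in $s$ of the six sets lies in $\binom s2\ge2s-3$ of the fifteen intersections. By (11), the average over pairs of the left side of (15) is therefore at least $(12(g_0-1)-3b)/15-o(1)$. Substituting for $\eta$ and rearranging,
$$25f_0+24g_0\le6b+15\gamma_0+20M+24 .$$
By (13), this implies $132\gamma_0+\frac{147}2G\le55b+20M+24$. The theorem follows from $\gamma_0\ge G$. ∎

**Remark 2.** Lines and points are a classical example of mutual information that cannot be extracted [15]. The conditionally independent copy is the device of Zhang and Yeung [16], and the count in Step 3 is the one used in the Plotkin bound.

## V. An Achievable Scheme Based on SW-CACM and Its Optimality

We return to an arbitrary 2-DMS and give two constructions of descriptions. Let $\phi_m$ be the piecewise linear function on $[0,1]$ with nodes
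$$\phi_m(s/m)=\frac{s(m-s)}{m(m-1)},\qquad s=0,\dots,m .$$
It is concave. Jensen's inequality, applied to a binomial $s$ with mean $mq$, gives $\phi_m(q)\ge q(1-q)$.

**Construction 1.** Fix $m\ge2$ and $q_1,q_2\in[0,\lfloor m/2\rfloor/m]$. Let $s_1,s_2$ be independent, where $s_j\in\{\lfloor mq_j\rfloor,\lceil mq_j\rceil\}$ has mean $mq_j$. Since $s_1+s_2\le m$, we can draw $(N_1,N_2)$ uniformly among the pairs of *disjoint* subsets of $[m]$ with sizes $s_1$ and $s_2$. Divide the time axis into blocks indexed by $(N_1,N_2)$, with lengths equal to their probabilities.

For $i\in[m]$, let $U_i$ consist of file $j$ on all blocks with $i\notin N_j$, for $j=1,2$.

Let $W_{j,N}$ be the concatenation of the residuals of file $j$ over the blocks with $N_j=N$. Its length depends only on $j$ and $|N|$. Given a nonconstant $\mathbf e\in\{1,2\}^m$ and $j\in\{1,2\}$, put $S_j=\{i:e_i=j\}$ and fix $i_j\in S_j$. Define
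$$P_{j,L}=\bigoplus_{i\in S_j\setminus L}W_{j,L\cup\{i\}}$$
for all $L\subseteq[m]$ such that $|L|+1$ is a possible value of $s_j$. Let $V^j=(P_{j,L}:i_j\notin L)$ and $V_{\mathbf e}=(V^1,V^2)$.

**Lemma 3.** Let $u=aq_1+bq_2$ and $0\le x\le\min\{a\phi_m(q_1),b\phi_m(q_2)\}$. Then $(U_i,V_{\mathbf e})$ determines $X_{e_i}$, and
$$h(U_i)=J-u,\qquad h(V_{\mathbf e})=u,\qquad h(U_i,V_{\mathbf e})\le J-x .$$

*Proof.* Since $N_1$ and $N_2$ are disjoint, $U_i$ contains at least one file on every block. It lacks file $j$ on a fraction $q_j$ of the time axis. Hence $h(U_i)=J-u$.

*Decoding.* Suppose $i_j\in L$, and put $L'=L\setminus\{i_j\}$. Then $\bigoplus_{i\in S_j\setminus L'}P_{j,L'\cup\{i\}}=0$, because each residual occurs twice. All terms other than $P_{j,L}$ belong to $V^j$. So $V^j$ gives every $P_{j,L}$.

Now let $i\in S_j$ and $i\in N$. Every summand of $P_{j,N\setminus\{i\}}$ other than $W_{j,N}$ is a function of $U_i$, so $W_{j,N}$ is recovered. On the blocks concerned, $U_i$ contains the other file. File $j$ is therefore determined.

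*Size of $V_{\mathbf e}$.* For each size $s$, there are $\binom{m-1}{s-1}$ sums in $V^j$ and $\binom ms$ strings $W_{j,N}$, a ratio of $s/m$. So $V^1$ and $V^2$ have lengths $aq_1$ and $bq_2$. Conversely, for $i\in S_1$, decodability gives $h(V^1|X_2)\ge h(X_1|X_2,U_i)=aq_1$. Similarly $h(V^2)\ge bq_2$. Since $V^2$ is a function of $X_2$, we get $h(V_{\mathbf e})=u$.

*Overlap.* Let $j\ne e_i$. Every $P_{j,L}$ with $i,i_j\notin L$ is a function of $U_i$. For size $s$, these sums make up a fraction $\binom{m-2}{s-1}/\binom ms=\phi_m(s/m)$ of the residual length. Their total length is thus $a\phi_m(q_1)$ or $b\phi_m(q_2)$. It follows that $h(V_{\mathbf e}|U_i)\le u-x$. ∎

**Construction 2.** This construction is for small caches. Put $\theta_2=\theta_3=0$ and
$$\theta_K=\min\Big\{1,\ \frac{a-b}{(1-2/K)\,a+\lambda_Kb}\Big\},\qquad K\ge4 .$$
Fix $\theta\in[0,\theta_K]$. Index the blocks by the subsets $\tau\subseteq[K]$ with one or two elements. Their lengths are $\delta_1=(1-\theta)/K$ and $\delta_2=\kappa_K\theta$, respectively, and their residuals are $W_{j,\tau}$. Define
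$$M=b\big(\delta_1+(K-1)\delta_2\big)=\frac{b(1+\theta)}K,\qquad x=M-b\delta_2=\frac{b(1+\lambda_K\theta)}K,$$
$$y=a\Big(\delta_1+\frac{K-1}K\delta_2\Big)=\frac{a\,(1-(1-2/K)\theta)}K .$$
The condition $\theta\le\theta_K$ ensures that $y\ge x$.

The description $C_k$ contains $W_{2,\tau}$ for all $\tau\ni k$, of total length $M$, and it contains $W_{1,\{k\}}$. For each $l\ne k$, it also contains a fraction $1-1/K$ of $W_{1,\{k,l\}}$, namely the initial part if $k<l$ and the final part if $k>l$. The file-1 residual bits in $C_k$ then have two properties.

- **(P1)** For any $l\ne k$, those on the blocks $\{k\}$ and $\{k,l\}$ have total length $y$.
- **(P2)** Those that belong to no other $C_l$ have total length $y$.

For a mixed demand, let $S_j$ be the set of receivers requesting file $j$, and fix $k_0\in S_2$. Define a family of blocks by
$$\mathcal B=\{\tau:\tau\subseteq S_1\}\ \text{ if }|S_1|\ge2,\qquad \mathcal B=\{\tau:i\in\tau\}\ \text{ if }S_1=\{i\}.$$
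The description $D_{\mathbf d}$ has three parts.

1. File 2 on the blocks in $\mathcal B$, and file 1 on all other blocks.
2. The coset of $\Omega=(W_{1,\tau})_{\tau\in\mathcal B}$ modulo a binary linear code of dimension $nx-o(n)$. The code is chosen so that, for every $k\in S_1$, its projection onto the coordinates held by $C_k$ is injective. If $|S_1|\ge2$, a random code has this property with high probability, by (P1). If $S_1=\{i\}$, we use (P2) and take the coordinate subspace on bits of total length $x$ held only by $C_i$.
3. For every $\tau\notin\mathcal B$ with $k_0\notin\tau$, the sum
$$P_\tau=W_{2,\tau}\oplus\bigoplus_{l\in\tau\cap S_2}W_{2,(\tau\setminus\{l\})\cup\{k_0\}} .$$

**Lemma 4.** These descriptions satisfy the hypotheses of Lemma 1 with $R=J-M-x$.

*Proof.* A receiver in $S_1$ recovers $\Omega$ from part 2, and then file 1 from part 1.

A receiver $k\in S_2$ first obtains $W_{2,\tau}$ for every $\tau\notin\mathcal B$ that contains $k_0$. If $k\in\tau$, it already holds this residual. Otherwise it uses $P_{\{k\}}$ when $\tau=\{k_0\}$, and $P_{\{k,l\}}$ when $\tau=\{k_0,l\}$. In both cases the other summands are in $C_k$. Part 3 then gives all file-2 residuals outside $\mathcal B$, and part 1 gives file 2.

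It remains to check (1). The entropy of part 1, the length of $\Omega$, and the length of the file-2 residuals outside $\mathcal B$ add up to $J$. Part 2 is shorter than $\Omega$ by $x$. Part 3 has one sum for each block outside $\mathcal B$, except for the blocks containing $k_0$.

*Case $|S_1|\ge2$.* The excepted blocks have residual length $M$, so $h(D_{\mathbf d})\le J-x-M=R$. It thus suffices to show $h(C_k|D_{\mathbf d})\le M$.

For $k\in S_2$, part 1 gives all file-1 bits of $C_k$, and the remaining bits have length $M$. For $k\in S_1$, the file-1 bits have entropy at most $x$ given parts 1 and 2. The file-2 bits are functions of $D_{\mathbf d}$ and $W_{2,\{k,k_0\}}$. The total is at most $x+b\delta_2=M$.

*Case $S_1=\{i\}$.* The excepted blocks have residual length $M-b\delta_2=x$, so $h(D_{\mathbf d})\le J-2x$. Given $D_{\mathbf d}$, the only unknown bits of $C_i$ are those withheld in part 2. For $k\in S_2$, the only unknown bits of $C_k$ are its file-2 residuals outside $\mathcal B$. Each of these sets has length $x$.

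Hence $h(C_k|D_{\mathbf d})\le x\le M$ and $h(C_k,D_{\mathbf d})\le J-x$ for every $k$. The file-2 residuals in $C_k$ give $h(C_k)\ge M$, so also $h(D_{\mathbf d}|C_k)\le R$. ∎

**Theorem 3.** For any 2-DMS and $K\ge2$, the following pairs $(M,R)$ belong to $\mathfrak R^*$.

1. For $q_1,q_2\in[0,\lfloor K/2\rfloor/K]$, the pairs $(J-u,\,u-x)$ and $(J-u-x,\,u)$, where $u=aq_1+bq_2$ and $x=\min\{a\phi_K(q_1),b\phi_K(q_2)\}$. Their saving is $x$.
2. For $q\in[0,\frac12]$, the pairs $(J-2bq,\;bq(1+q))$ and $(bq(1+q),\;J-2bq)$. Their saving is $bq(1-q)$.
3. For $\theta\in[0,\theta_K]$, the pair with $M=b(1+\theta)/K$ and saving $b(1+\lambda_K\theta)/K$.

Hence $R^*(M)\le R^{UB}(M)$, where $R^{UB}$ is the lower convex envelope of these pairs.

*Proof.* For item 1, apply Lemmas 1 and 3 with $m=K$, $C_k=U_k$ and $D_{\mathbf d}=V_{\mathbf d}$.

For item 2, take the even number $m=2^K-2\ge K$, with $q_2=q$ and $q_1=qb/a$. Then $u=2bq$. By concavity, $a\phi_m(q_1)\ge b\phi_m(q)\ge bq(1-q)$, so Lemma 3 holds with $x=bq(1-q)$. The first pair follows by taking $C_k=U_k$ and $D_{\mathbf d}=V_{\mathbf e}$, where $\mathbf e$ is $\mathbf d$ padded with ones.

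For the second pair, identify $[m]$ with the set of mixed demands and exchange the roles of the descriptions. Put $D_{\mathbf d}=U_{\mathbf d}$ and $C_k=V_{\mathbf e(k)}$, where $\mathbf e(k)$ has entry $d_k$ in position $\mathbf d$. The vector $\mathbf e(k)$ is nonconstant, so Lemmas 1 and 3 apply.

Item 3 follows from Lemmas 1 and 4. ∎

**Remark 3.** Several ingredients come from the literature on independent files.

- The sums are those of Maddah-Ali and Niesen [1], with redundant sums removed as by Yu, Maddah-Ali and Avestimehr [17].
- Forming one message per file and then compressing the two jointly is due to Sahraei, Quinton and Gastpar [18].
- Binning the cache plays the role of the coded placement of [3], [4].
- The exchange of caches and transmissions was used for demand-private caching in [14], [19].

Our addition is the choice of blocks, through the disjoint sets $N_1,N_2$ and the family $\mathcal B$. It ensures that every residual a receiver needs is accompanied by the other file.

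### A. Optimality of SW-CACM

For $K\ge4$, define
$$\Delta_K=\frac{4b}K-\frac2K\min\Big\{\frac b{K-1},\ \frac{a-b}{K-3}\Big\}.$$

**Theorem 4.** Consider any 2-DMS and $K\ge4$ receivers with equal caches.

(a) For every $M\in[0,J]$,
$$R^{UB}(M)-R^{LB}(M)\le\Big(\frac{11}6-\sqrt3\Big)b<0.102\,b .$$

(b) The scheme is optimal, and $R^*(M)=R^{LB}(M)$, for
$$M\in\Big[0,\ \frac{(1+\theta_K)b}K\Big]\cup\big[J-\Delta_K,\ J\big].$$

(c) If $K=4$, the same holds for all $M\ge J-\frac a2-\frac{5b}6$. If in addition $a\ge\frac83b$, it holds for every $M\in[0,J]$, and
$$R^*(M)=\max\Big\{J-2M,\ \ J-\frac b6-\frac{4M}3,\ \ J-\frac b3-M,\ \ \frac{3(J-M)}4-\frac b8,\ \ \frac{J-M}2\Big\}.\tag{16}$$

For $K\in\{2,3\}$, the two bounds coincide for every $M$.

*Proof.* For fixed $M$, each of (2)–(4) is a lower bound on $R$. A pair from Theorem 3 that meets one of them with equality is therefore optimal.

(a) Inequality (2), together with (3) for $m=3,4$, shows that $R^{LB}$ is at least the right side of (16). Write that expression as $J-M-\bar G(M)$. Since $J\ge2b$, the function $\bar G$ is piecewise linear, vanishes at $0$ and $J$, and has the four breakpoints in the table below.

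The function $R^{UB}$ is convex, so its excess over the right side of (16) is largest at an endpoint or a breakpoint. Item 2 of Theorem 3 gives zero excess at the endpoints. At the breakpoints it gives the following bounds.

| $M$ | $\bar G/b$ | $q$ | $\bar G/b-q(1-q)$ |
|---|---|---|---|
| $b/4$ | $1/4$ | $(\sqrt2-1)/2$ | $3/2-\sqrt2$ |
| $b/2$ | $1/3$ | $(\sqrt3-1)/2$ | $11/6-\sqrt3$ |
| $J-5b/6$ | $1/3$ | $5/12$ | $13/144$ |
| $J-b/2$ | $1/4$ | $1/4$ | $1/16$ |

The largest entry in the last column is $11/6-\sqrt3$.

(b) Write $\kappa=\kappa_K$ and $\lambda=\lambda_K>0$. Memory sharing between $(0,J)$ and item 3 with $\theta=0$ gives $G=M$ on $[0,b/K]$, which meets (2). Every pair in item 3 has $G=\kappa b+\lambda M$, which meets (3). This covers the first interval.

For the second, note that $\phi_K(q)=\min\{q,\kappa+\lambda q\}$ on $[0,2/K]$. Given $0\le x\le b\phi_K(2/K)$, choose
$$aq_1=\max\Big\{x,\frac{x-\kappa a}\lambda\Big\},\qquad bq_2=\max\Big\{x,\frac{x-\kappa b}\lambda\Big\}.$$
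Then $q_1\le q_2\le2/K$ and $a\phi_K(q_1)=b\phi_K(q_2)=x$. Item 1 gives $M=J-u$, $R=u-x$ and $G=x$. Since $x\le aq_1\le bq_2$, there are three cases.

- If $aq_1=bq_2=x$, then $G=R$, which meets (2).
- If $aq_1=x<bq_2$, then $R=bq_2$ and $G=\kappa b+\lambda R$, which meets (3).
- If $aq_1>x$, then $2G=\kappa(a+b)+\lambda(J-M)$, which meets (4).

As $x$ runs over its range, $u$ increases continuously from $0$ to $\Delta_K$.

(c) Let $K=4$. By (3) with $m=3$, the saving never exceeds $b/3$. The proof of (b) attains this value at $M=J-\Delta_4$. The second pair of item 1, with $q_1=q_2=\frac12$, attains it at $M=J-\frac a2-\frac{5b}6$. Memory sharing covers the interval between them.

If $a\ge8b/3$, then $\theta_4=1$ and $\Delta_4=5b/6$. Item 3 attains $\bar G$ at $M=b/4$ and $M=b/2$. The pairs in the proof of (b) with $x=b/3$ and $x=b/4$ attain it at $J-5b/6$ and $J-b/2$. These are all the breakpoints, so (16) follows.

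Finally, let $K\le3$. Theorem 1 gives $G\le\min\{M,R,b/K\}$. The saving $b/K$ is attained at $M=b/K$ by item 3, and at $R=b/K$ by item 1 with $aq_1=bq_2=b/K$. Memory sharing with $(0,J)$ and $(J,0)$ completes the proof. ∎

### B. Entropies do not determine the trade-off

Both $R^{LB}$ and $R^{UB}$ depend on the source only through $(J,a,b)$. The next theorem shows that no bounds of this kind can coincide for all sources when $K=4$.

**Theorem 5.** Let $K=4$ and let $b>144$ be an integer. Consider the line-point source (10) and the source $X_1=(A_0,A_1)$, $X_2=(A_0,A_2)$. Both have $H(X_1)=H(X_2)=2b$ and $H(X_1,X_2)=3b$. The second source has $R^*(2b/3)=2b$, whereas the line-point source has
$$R^*(2b/3)\ge2b+\frac{b-144}{1233}.$$

*Proof.* For the second source, apply item 1 of Theorem 3 to the independent pair $(A_1,A_2)$ with $q_1=q_2=\frac12$. This gives $(M,R)=(2b/3,b)$, the point of [2], [4]. Multicasting $A_0^n$ raises the rate to $2b$, which is optimal because $G\le b/3$. For the line-point source, put $M=2b/3$ and $G=7b/3-R$ in Theorem 2. ∎

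**Remark 4.** By Theorem 5, every function of $(J,a,b,M)$ is in error by at least $(b-144)/2466$ on one of the two sources. So for bounds based on entropies, the order $b$ of the gap in Theorem 4(a) cannot be improved. Dependence on more than entropies was known for a single receiver [6], [7], and for broadcasting with prescribed side information [20].

### C. Illustration of Results: Doubly Symmetric Binary Source

Let $X_1$ be a fair bit, and let $X_2$ be $X_1$ flipped independently with probability $0.2$. Then $a=b\approx0.722$ and $J=1+b$. For two receivers, [10] obtains a gap below $0.11$. Theorem 4 gives no gap for two receivers, and a gap below $0.074$ for any number of receivers.

For four receivers, $R^*(M)=J-2M$ when $M\le b/4\approx0.180$. When $M\ge1-b/3\approx0.759$,
$$R^*(M)=\max\Big\{J-\frac b3-M,\ \ \frac{5(J-M)-b}6,\ \ \frac{J-M}2\Big\}.$$

On $1-b/3\le M\le1$, this rate is strictly below that of any two-step scheme that treats Gray-Wyner descriptions as independent uniform strings. Indeed, let the descriptions have rates $(R_0,R_1,R_2)$. Applying (3) with $m=3$ to the library they form gives
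$$M+R\ge\tfrac23(R_0+R_1+R_2)+\tfrac13\big(R_0+\max\{R_1,R_2\}\big)\ge\tfrac23J+\tfrac13=J-\tfrac b3 .$$
Equality requires $R_0+R_1+R_2=J$ and $R_0\le1-b=I(X_1;X_2)$. The closed Gray-Wyner region has no such point, because Wyner's common information of this source exceeds its mutual information [21].

## VI. Concluding Remarks

For two correlated files and any number of receivers with equal caches, Slepian-Wolf binning comes within $0.102\,b$ of the optimal peak rate and attains it for small and large caches. With four receivers, it is optimal at every capacity when $a\ge8b/3$.

For $K\ge4$, the exact rate outside the ranges of Theorem 4 remains open. This includes the unsolved range for independent files, where we do not improve on the known schemes. Theorem 5 shows that a complete four-receiver solution must use more than the entropies of the source. We have proved this only for $K=4$ and large alphabets. We do not know whether it also holds for binary sources or for each $K\ge5$.

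## References

[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, 2014.

[2] C. Tian, "Symmetry, outer bounds, and code constructions: A computer-aided investigation on the fundamental limits of caching," *Entropy*, 2018; arXiv:1611.00024.

[3] Z. Chen, P. Fan, and K. B. Letaief, "Fundamental limits of caching: Improved bounds for users with small buffers," *IET Commun.*, 2016.

[4] C. Tian and J. Chen, "Caching and delivery via interference elimination," *IEEE Trans. Inf. Theory*, 2018; arXiv:1604.08600.

[5] D. Tuninetti, "Hotplug coded caching: Embedding the YMA and interference elimination schemes via Reed–Muller codes," arXiv:2611.05772, 2026.

[6] C.-Y. Wang, S. H. Lim, and M. Gastpar, "Information-theoretic caching: Sequential coding for computing," arXiv:1504.00553, 2015.

[7] R. Timo, S. Saeedi Bidokhti, M. Wigger, and B. C. Geiger, "A rate-distortion approach to caching," *IEEE Trans. Inf. Theory*, 2018.

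[8] R. M. Gray and A. D. Wyner, "Source coding for a simple network," *Bell Syst. Tech. J.*, 1974.

[9] K. Wan, D. Tuninetti, M. Ji, and G. Caire, "On coded caching with correlated files," in *Proc. IEEE ISIT*, 2019.

[10] P. Hassanzadeh, A. M. Tulino, J. Llorca, and E. Erkip, "Rate-memory trade-off for the two-user broadcast caching network with correlated sources," arXiv:1705.04616, 2017.

[11] P. Hassanzadeh, A. M. Tulino, J. Llorca, and E. Erkip, "Rate-memory trade-off for caching and delivery of correlated sources," arXiv:1806.07333, 2018.

[12] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, 1973.

[13] K. P. Vijith Kumar, B. K. Rai, and T. Jacob, "The exact rate memory tradeoff for large caches with coded placement," arXiv:2101.09785, and "The exact rate memory tradeoff for small caches with coded placement," arXiv:2102.04797, 2021.

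[14] Q. Lu, N. Liu, and W. Kang, "Demand private coded caching: The two-file case," arXiv:2404.06884, 2024.

[15] An. A. Muchnik, "On common information," *Theoret. Comput. Sci.*, 1998.

[16] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inf. Theory*, 1998.

[17] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "The exact rate-memory tradeoff for caching with uncoded prefetching," *IEEE Trans. Inf. Theory*, 2018.

[18] S. Sahraei, P. Quinton, and M. Gastpar, "The optimal memory-rate trade-off for the non-uniform centralized caching problem with two files under uncoded placement," arXiv:1808.07964, 2018.

[19] V. R. Aravind, P. Sarvepalli, and A. Thangaraj, "Subpacketization in coded caching with demand privacy," arXiv:1909.10471, 2019.

[20] H. Sun and S. A. Jafar, "On the capacity of computation broadcast," *IEEE Trans. Inf. Theory*, 2020.

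[21] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, 1975.
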